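# Additive Privileged Critics: Minimax Lower Bounds and Signal-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed asymmetric actor-critic methods give the critic a privileged signal during training. In the recurrent critic of Ebi et al., this signal is added to the output through a linear readout. We study how much such a signal can help in the linearized model, in the worst case over environments and bounded feature maps. Let $H\ge4$ be the effective horizon, $\nu\ge H$ the parameter norm bound, and $K\ge\nu^2H$ the number of trajectories. If the informed Q-function is realizable, an estimator that never reads the signal has squared advantage error $O(\nu H^{3/2}/\sqrt K)$. We prove that reading the signal improves this worst-case error by at most a factor $O(\log^{3/2}H)$. If the current signal also makes earlier signals redundant, the optimal errors are $\Theta(\nu H/\sqrt K)$ with the signal and $\Theta(\nu H^{3/2}/\sqrt K)$ without it. Finally, suppose that the additive form holds for every time-varying greedy policy of a $D$-dimensional feature map. A signal-free algorithm then finds an $\varepsilon$-optimal policy from $\widetilde O(D^3H^5/\varepsilon^2)$ trajectories, with no coverage assumption. This algorithm is not computationally efficient.

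## 1 Introduction

Reinforcement learning (RL) agents are often trained in simulators that expose more than their sensors will measure after deployment. Asymmetric actor-critic methods pass this extra information to the critic, while the policy depends only on the observable history [1]. Baisero and Amato [2] show that a critic of the history and the state gives unbiased policy gradients.

Ebi et al. [3] extend this result to the partial signals of an informed partially observable Markov decision process (POMDP) [4]. Adapting the analysis of Cayci and Eryilmaz [5], they give a finite-time bound for a recurrent critic with a linear readout of the signal. Their rate equals the symmetric one, and they ask when the signal is provably beneficial. A follow-up proposes tests of whether a signal helps to predict the return [6].

Other work studies the benefit of the full state. Lambrechts et al. [7] compare two upper bounds and find that the asymmetric one has no aliasing term. Observing the state during training also makes tabular POMDPs learnable from polynomially many episodes [8, 9], whereas exponentially many are needed otherwise [10]. These results do not say what is possible under the assumption of [3].

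Our starting point is that an additive signal cancels from the advantage. A learner without the signal therefore has a correct model of the advantage, but no model of the value. We show that, in the worst case, this learner is within logarithmic factors of the best informed learner. The hard example uses the binary tree mechanism from differential privacy [11, 12] to build a signal that equals the informed value, up to scale, yet hides the effect of each action. When past signals are redundant, the signal is worth exactly one factor of the horizon in sample size.

The matching upper bounds use known tools. Centering features over actions goes back to compatible function approximation [13], advantage learning [14, 15] and semiparametric bandits [16]. Our temporal-difference (TD) analysis uses the Dirichlet-form view of [17, 18]. Cheikhi and Russo [19] compare tabular TD and Monte Carlo estimators, while our lower bounds apply to all estimators.

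We then show that polynomial sample complexity needs no additive signal even when the agent must explore. The closest results are those of Weisz et al. [20] and Mhammedi [21]. They require the entire Q-function of every memoryless policy to be linear in known features. We require this only of differences between actions, and only for greedy policies. We are not aware of an earlier polynomial bound under this assumption without resets or coverage.

## 2 Background

This section fixes the model, the assumptions and the error measures.

### 2.1 Informed POMDPs

All spaces are standard Borel, and the action set is finite. The hidden state emits an observation $o_t$ and a privileged signal $i_t$; this pair is the information variable of [3]. Rewards satisfy $|r_t|\le1$, the discount is $\gamma<1$, and $H=1/(1-\gamma)$.

As in [3], a policy depends on the history $h_t=(o_0,a_0,\dots,o_t)$, which contains neither rewards nor signals. We write $f(h,\pi)=\sum_a\pi(a|h)f(h,a)$ and $G_t=\sum_{l\ge t}\gamma^{l-t}r_l$. The informed and ordinary Q-functions are
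$$Q^\pi(h,i,a)=\mathbb E^\pi[G_t\mid h_t=h,i_t=i,a_t=a],\qquad Q^\pi(h,a)=\mathbb E_{i|h}\,Q^\pi(h,i,a).$$
We set $V^\pi(h)=Q^\pi(h,\pi)$, $A^\pi(h,a)=Q^\pi(h,a)-V^\pi(h)$, $J(\pi)=\mathbb E^\pi G_0$ and $J^\star=\sup_\pi J(\pi)$.

Learners receive complete trajectories from independent restarts, as in [3, Assumption 2.1]. An *informed* learner sees $(o_t,i_t,a_t,r_t)_t$. A *signal-free* learner sees $(o_t,a_t,r_t)_t$. Both act through history-dependent policies.

### 2.2 Additive critics

Let $\phi(h,a)$ be a known feature map into a separable Hilbert space, with $\|\phi\|\le1$.

**Assumption 2.1 (Additive realizability).** *The signal is a vector with $\|i_t\|\le1$. For the evaluated policy $\pi$,*
$$Q^\pi(h,i,a)=\langle\theta,\phi(h,a)\rangle+\langle b,i\rangle,\qquad\|\theta\|,\|b\|\le\nu.$$

The infinite-width class assumed in [3, Theorem 4.1] has this form, with $\phi$ the recurrent tangent features, rescaled when they are uniformly bounded. We work in this linear model and leave finite-width errors aside. The law of $i_t$ given $(h_t,a_t)$ does not depend on $a_t$, so
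$$A^\pi(h,a)=\langle\theta,\bar\phi(h,a)\rangle,\qquad\bar\phi(h,a):=\phi(h,a)-\phi(h,\pi).\tag{1}$$

**Assumption 2.2 (Redundant past signals).** *For all $t$, $\ \mathbb E^\pi[G_t\mid h_t,i_{0:t},a_t]=Q^\pi(h_t,i_t,a_t)$.*

This holds if the signal is the state or a function of the history. It implies the informed Bellman equation of [3], which can fail otherwise. For example, suppose that $i_0$ reveals a hidden fair sign, this sign is the only reward and is paid at time 1, and $i_1$ is constant. The informed value at time 0 is then $\pm\gamma$, while its Bellman target has conditional mean zero.

For exploration, we take $\phi(h,a)\in\mathbb R^D$. Let $\Pi_\phi$ consist of the policies $a_t=\arg\max_a\langle\theta_t,\phi(h_t,a)\rangle$, where $(\theta_t)_t$ is any fixed sequence and ties are broken in a fixed order.

**Assumption 2.3 (Additive realizability for greedy policies).** *For each $\pi\in\Pi_\phi$, there are a vector $\theta^\pi$ with $\|\theta^\pi\|\le\nu$ and a measurable function $g^\pi$ such that*
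$$|Q^\pi(h,i,a)-\langle\theta^\pi,\phi(h,a)\rangle-g^\pi(h,i)|\le\zeta\quad\text{for all }(h,i,a).$$

This assumption covers more policies than Assumption 2.1. In exchange, the additive term is arbitrary and unknown.

### 2.3 Error measures

For estimates $\hat Q(h,i,a)$ and $\hat A(h,a)$, define
$$\mathcal L_Q=\mathbb E^\pi\sum_t\gamma^t(\hat Q-Q^\pi)^2(h_t,i_t,a_t),\qquad\mathcal L_A=\mathbb E^\pi\sum_t\gamma^t(\hat A-A^\pi)^2(h_t,a_t).$$
The first is the untruncated critic loss of [3]. The second is the loss that matters to the actor. Its objective [3, Equation 20] involves the critic only through $\hat A$, and replacing $A^\pi$ by $\hat A$ changes the square root of that objective by at most $\sqrt{\mathcal L_A}$.

## 3 Algorithms With and Without the Signal

### 3.1 Two critics

Both critics know $\pi$ and use one trajectory per update. They start at zero and return the average of their first $K$ iterates. Write $\bar\phi_t=\bar\phi(h_t,a_t)$ and $\psi_t=(\phi(h_t,a_t),i_t)$.

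**Centered Monte Carlo** is signal-free:
$$\hat\theta\leftarrow\hat\theta+\eta\sum_t\gamma^t\bar\phi_t\big(G_t-\langle\hat\theta,\bar\phi_t\rangle\big).$$

**Informed TD** is the update of [3] in the linear model, without projection. With $\hat w=(\hat\theta,\hat b)$,
$$\hat w\leftarrow\hat w+\eta\sum_t\gamma^t\psi_t\big(r_t+\langle\hat w,\gamma\psi_{t+1}-\psi_t\rangle\big).$$

Both output $\hat A=\langle\hat\theta,\bar\phi\rangle$. Informed TD also outputs $\hat Q=\langle\hat w,\psi\rangle$.

### 3.2 Signal-free exploration

Let $\pi_\theta\in\Pi_\phi$ use the parameter $\theta$ at all times. For a trajectory, define
$$X(\theta)=\sum_t\gamma^t\big(\phi(h_t,\pi_\theta)-\phi(h_t,a_t)\big),\qquad x=(1,X(0))\in\mathbb R^{D+1}.$$
The number $\langle\theta,X(\theta)\rangle$ is the regret that $\theta$ attributes to the actions taken. If $\theta$ describes the optimal advantage, then return plus regret has mean $J^\star$ under every policy. This allows optimism without a value model.

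In a sequence $z_1,z_2,\dots$, call $z_k$ *covered* if $\|z_k-\sum_{j<k}\alpha_jz_j\|\le\rho$ for some $\alpha$ with $\|\alpha\|_2\le1$.

**Algorithm 1.** The inputs are a finite set $\Theta\subset\mathbb R^D$ and numbers $N,n,\beta,\rho,\varepsilon$. For $k=1,\dots,N$:

1. Choose $(\theta_k,v_k)\in\Theta\times[-H,H]$ to maximize $v$ subject to
$$\sum_{j<k}\big(\bar G_j+\langle\theta,\bar X_j(\theta)\rangle-v\big)^2\le\beta^2,\tag{2}$$
$$|\langle\theta,y_j\rangle|\le3\beta\quad\text{for all }j<k.\tag{3}$$
2. Collect $n$ trajectories with $\pi_{\theta_k}$. Let $\bar G_k,\bar X_k(\cdot),\bar x_k$ be the averages of $G_0,X(\cdot),x$. If $\bar G_k\ge v_k-\varepsilon/2$, return $\pi_{\theta_k}$.
3. If $\bar x_k$ is covered with coefficients $\alpha$, set $y_k=\sum_{j<k}\alpha_j\bar X_j(\theta_k)$. Otherwise, set $y_k=0$.

If step 1 is infeasible or the loop ends, return any policy.

Optimistic elimination follows Jiang et al. [22]. We take two ideas from Weisz et al. [20]. Differences between the Q-functions of two policies make certain auxiliary rewards realizable, and a failed linearity test constrains the unknown parameters.

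## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants. The proofs are in Appendix A.

### 4.1 Minimax error of the critic

**Theorem 4.1 (Upper bounds).** *Suppose that Assumption 2.1 holds, and use the step sizes of Appendix A.1.*

*(a) Centered Monte Carlo satisfies*
$$\mathbb E\mathcal L_A\le\frac{9\nu H^{3/2}}{\sqrt K}+\frac{8\nu^2H}{K}.$$

*(b) If Assumption 2.2 also holds, informed TD satisfies*
$$\max\Big\{\mathbb E\mathcal L_A,\ \frac{\mathbb E\mathcal L_Q}{H}\Big\}\le\frac{24\nu H}{\sqrt K}+\frac{32\nu^2H}{K}.$$

**Theorem 4.2 (Lower bounds).** *Let $H\ge4$, $\nu\ge H$ and $K\ge\nu^2H$. For each statement below, there is a finite family of two-action informed POMDPs with a scalar signal and a common feature map. Each member satisfies Assumption 2.1 for the uniform policy. The bounds hold for $K$ trajectories of that policy, on average over the family.*

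*(a) Every informed learner has*
$$\mathbb E\mathcal L_A\ge\frac{c\,\nu H^{3/2}}{\sqrt{K\log^3H}}.$$

*(b) Assumption 2.2 holds, and every signal-free learner has $\mathbb E\mathcal L_A\ge c\,\nu H^{3/2}/\sqrt K$.*

*(c) Assumption 2.2 holds, and every informed learner has $\mathbb E\mathcal L_A\ge c\,\nu H/\sqrt K$ and $\mathbb E\mathcal L_Q\ge c\,\nu H^2/\sqrt K$.*

In this parameter range, the minimax errors equal $\nu/\sqrt K$ times the following factors, up to constants.

| Assumptions | Loss | Informed | Signal-free |
|---|---|---|---|
| 2.1 | $\mathcal L_A$ | between $(H/\log H)^{3/2}$ and $H^{3/2}$ | $H^{3/2}$ |
| 2.1 and 2.2 | $\mathcal L_A$ | $H$ | $H^{3/2}$ |
| 2.1 and 2.2 | $\mathcal L_Q$ | $H^2$ | not considered |

In our normalization, the first two terms of [3, Theorem 4.1] sum to at least order $\nu H^2/\sqrt K$ for every step size. By the last row, no analysis based only on norm bounds can go below this order for $\mathcal L_Q$. The advantage can be estimated more accurately, by a factor $\sqrt H$ even without the signal. Gaining a second factor $\sqrt H$ requires both the signal and more than realizability.

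### 4.2 Exploration

**Theorem 4.3 (Signal-free exploration).** *Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log\big(2DH(1+\nu)/(\varepsilon\delta)\big)$. Suppose that Assumption 2.3 holds with $\zeta\le c\,\varepsilon/(DH^2\ell^2)$. With the inputs of Appendix A.3, Algorithm 1 uses at most*
$$C\,\frac{D^3H^5\ell^3}{\varepsilon^2}$$
*trajectories. With probability at least $1-\delta$, it returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$.*

The bound has no concentrability coefficient. It does not depend on the functions $g^\pi$ or on the numbers of states, observations and actions.

The theorem also covers the setting of [20], which has horizon $H\ge2$ and $d$ features per stage. Take $\gamma=1-1/H$, multiply the reward at stage $t<H$ by $\gamma^{H-1-t}$, and stack the features so that $D=dH$. Returns are multiplied by $\gamma^{H-1}\ge1/e$, and all policies in $\Pi_\phi$ are memoryless. We obtain $\widetilde O(d^3H^9/\varepsilon^2)$ interaction steps, compared with $\widetilde O(d^7H^{11}/\varepsilon^2)$ in [20].

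**Proposition 4.4 (Lower bound for informed control).** *Let $D\ge H\ge4$, $\nu\ge1$ and $K\ge D^2H$. For every informed learner that collects $K$ trajectories adaptively, there is an instance satisfying Assumption 2.3 with $\zeta=0$ on which*
$$\mathbb E[J^\star-J(\hat\pi)]\ge c\sqrt{DH^3/(K\log^3H)}.$$

The exponents of $D$ and $H$ in these two results do not match.

### 4.3 Discussion

The examples bear on the search for an informativeness criterion in [3, 6]. The gain in mean squared return prediction due to the signal is
$$\mathbb E\big(Q^\pi(h_t,i_t,a_t)-Q^\pi(h_t,a_t)\big)^2\in[0,H^2].$$
In the family for Theorem 4.2(a), this gain has order $H^2/\log H$ at every step. Yet the signal saves at most a factor $O(\log^3H)$ in trajectories.

In the family for Theorem 4.2(b), the signal is a function of the history, so the gain is zero. Yet the signal saves a factor of order at least $H$, because the learner does not know that function. Return prediction therefore ranks these two signals in the wrong order for advantage estimation. This concerns the population criterion; tests with learned history encoders may behave differently.

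Additivity is essential to Theorem 4.3. In a hidden combination lock, a signal that names the correct action removes an exponential search [8, 10]. Such a signal interacts with the action, which the readout of [3] does not allow.

Our lower bounds use feature maps of our choice. They do not exclude faster rates derived from spectral properties of a particular recurrent network.

## 5 Conclusion

We have determined the worst-case value of an additive privileged signal for advantage estimation with bounded linear features, for $\nu\ge H$ and large samples. Under realizability alone, it saves at most a polylogarithmic factor in trajectories. When past signals are redundant, it saves a factor $\Theta(H)$. Under additive realizability for all greedy policies, polynomial sample complexity is attainable without it. The remaining logarithmic gap, the optimal exponents for exploration, and computational efficiency are open.

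## A Proofs

The proofs use three standard lemmas, stated and proved in Appendix B.

### A.1 Proof of Theorem 4.1

We apply Lemma B.1, with its step size, to each critic.

**Part (a).** Write $A_t=A^\pi(h_t,a_t)$ and $V_t=V^\pi(h_t)$. By (1), the error $e=\hat\theta-\theta$ follows the recursion of Lemma B.1 with
$$\mathsf Me=\sum_t\gamma^t\bar\phi_t\langle\bar\phi_t,e\rangle,\qquad\xi=\sum_t\gamma^t\bar\phi_t(G_t-A_t).$$
Here $q(e)=\mathcal L_A$. Since $\|\bar\phi_t\|\le2$, Cauchy–Schwarz gives $\|\mathsf Me\|^2\le4H\langle e,\mathsf Me\rangle$. Also $\mathbb E\xi=\sum_t\gamma^t\mathbb E[\bar\phi_tV_t]=0$.

The $\bar\phi_t$ are martingale differences with $\mathbb E\|\bar\phi_t\|^2\le1$. Exchanging the order of summation,
$$\Big\|\sum_t\gamma^t\bar\phi_tG_t\Big\|_{L^2}=\Big\|\sum_l\gamma^lr_l\sum_{t\le l}\bar\phi_t\Big\|_{L^2}\le\sum_l\gamma^l\sqrt{l+1}\le H^{3/2}.$$
Jensen's inequality, applied twice with $r_t=(1-\gamma)Hr_t$, gives
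$$\mathbb EV_t^2+\mathbb EA_t^2\le\mathbb E(r_t+\gamma V_{t+1})^2\le H+\gamma\,\mathbb EV_{t+1}^2.$$
Multiplying by $\gamma^t$ and summing yields $\sum_t\gamma^t\mathbb EA_t^2\le H^2$. Hence $\|\sum_t\gamma^t\bar\phi_tA_t\|_{L^2}\le2H^{3/2}$. The lemma applies with $B=\nu$ and $\sigma=3H^{3/2}$.

**Part (b).** Put $e=\hat w-(\theta,b)$, $e_t=\langle e,\psi_t\rangle$ and $Q_t=Q^\pi(h_t,i_t,a_t)$. Now
$$\mathsf Me=\sum_t\gamma^t\psi_t(e_t-\gamma e_{t+1}),\qquad\xi=\sum_t\gamma^t\psi_t(r_t+\gamma Q_{t+1}-Q_t).$$
Expanding the squares gives
$$2\langle e,\mathsf Me\rangle=e_0^2+\sum_t\gamma^t\big[(1-\gamma)e_t^2+\gamma(e_t-e_{t+1})^2\big].\tag{4}$$
By convexity, the bracket is at least $(e_t-\gamma e_{t+1})^2$. Since $\|\psi_t\|^2\le2$, we get $\|\mathsf Me\|^2\le4H\langle e,\mathsf Me\rangle$.

Identity (4) gives $\mathcal L_Q\le2Hq(e)$. The advantage error at time $t$ is $e_t-\mathbb E[e_t\mid h_t,i_{0:t}]$. Set $e_{-1}=0$. Since $e_{t-1}$ is a function of $(h_t,i_{0:t})$, this error has second moment at most $\mathbb E(e_t-e_{t-1})^2$. Thus (4) also gives $\mathcal L_A\le2q(e)$.

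It remains to bound $\xi$. Let $\mathcal F_t=\sigma(h_t,i_{0:t},a_t)$ and $\bar r_t=\mathbb E[r_t|\mathcal F_t]$. By Assumption 2.2, the variables $d_t=\bar r_t+\gamma Q_{t+1}-Q_t$ are martingale differences. Therefore $\mathbb E\xi=0$, and
$$\sum_t\gamma^{2t}\mathbb Ed_t^2=\mathbb E\Big(\sum_t\gamma^t\bar r_t-Q_0\Big)^2\le H^2.$$
Both $\sum_t\gamma^t\psi_td_t$ and $\sum_t\gamma^t\psi_t(r_t-\bar r_t)$ have $L^2$ norm at most $\sqrt2H$. The first bound follows from orthogonality and the second from the triangle inequality. The lemma applies with $B=\sqrt2\nu$ and $\sigma=2\sqrt2H$. ∎

### A.2 Proofs of Theorem 4.2 and Proposition 4.4

**The environments.** Fix integers $1\le L\le H/2$ and $M\ge L$, and a number $0<\Delta\le H/(4L)$. The environments are indexed by $\theta\in\{\pm\Delta\}^M$, and the actions are $\pm1$.

For $t<L$, the observations are independent and uniform on $\{1,\dots,M\}$. Later observations are blank. The hidden state keeps the score
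$$\Sigma_t=\sum_{l<\min(t,L)}a_l\theta_{o_l}.$$
It also holds a centered variable $Y\in[-\frac14,\frac14]$, drawn at the start. At time $L$, it draws a sign $S$ with conditional mean $\Sigma_L/H+Y\in[-\frac12,\frac12]$. The reward is zero before time $L$ and equals $S$ from then on. Thus
$$G_t=\lambda_tHS,\qquad\lambda_t:=\gamma^{\max(L-t,0)}\in[\tfrac12,1].$$
We use three families. Below, $\mathbf e_1,\dots,\mathbf e_M$ is the standard basis of $\mathbb R^M$.

*Masked family.* Let $L$ be the largest number of the form $2^{m-1}-1$ that is at most $H/2$. Then $L>H/6$ and $m\le2\log H$. Each $t\in\{0,\dots,L\}$ lies in exactly $m$ dyadic subintervals $I$ of this set, including the whole set $I_0$.

At the start, draw independent variables $U_I$ with density
$$p(z)=4m\cos^2(2\pi mz),\qquad|z|\le1/(4m).$$
Set $Y=mU_{I_0}$ and $\chi_t=\sum_{I\ni\min(t,L)}U_I$. The signal and the features are
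$$i_t=\lambda_t(\Sigma_t/H+\chi_t),\qquad\phi(h_t,a)=\lambda_t\,a\,\mathbf e_{o_t}\mathbf 1\{t<L\}.$$

The $m$ summands of $\chi_t$ are exchangeable, so $\mathbb E[Y|\chi_t]=\chi_t$. The $U_I$ are independent of the observations and actions, and $(h_t,i_t)$ determines $\chi_t$ in each environment. Under the uniform policy, future score increments have mean zero. Hence
$$Q^\pi(h_t,i_t,a)=\langle\theta,\phi(h_t,a)\rangle+Hi_t.\tag{5}$$
The prediction gain of Section 4.3 is $\lambda_t^2H^2\operatorname{Var}\chi_t$, which has order $H^2/m$.

*Plain family.* Use the same construction with all $U_I=0$. Equation (5) still holds. The signal is now a function of the history, so Assumption 2.2 holds.

*One-step family.* Take $L=1$, $Y=0$ and $i_t=0$. Let $\phi(h_t,a_t)=\lambda_ta_0\mathbf e_{o_0}$ for all $t$. Then $Q^\pi=\langle\theta,\phi\rangle$, and Assumption 2.2 holds.

All three families satisfy Assumption 2.1 when $M\Delta^2\le\nu^2$ and $\nu\ge H$.

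**Lemma A.1 (Testing a coordinate).** *Set $\kappa=m^3$ for an informed learner in the masked family. Set $\kappa=1$ for a signal-free learner in the plain family, or for any learner in the one-step family. Suppose that*
$$1280\,\kappa KL\Delta^2\le MH^2.\tag{6}$$
*If $\theta$ is uniform, then any guess of $\operatorname{sign}\theta_j$ after $K$ trajectories is wrong with probability at least $1/4$. The learner may choose its policies adaptively.*

*Proof.* We follow Assouad's method [23]. Let $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that total variation is at most $\mathsf h$. For a pair of variables, $\mathsf h^2$ is at most its value for the first variable plus the supremum of its conditional values for the second. If the first marginals agree, it equals the mean of the conditional values. Both facts follow by factoring $\int\sqrt{dP\,dP'}$.

Let $\theta,\theta'$ differ only in coordinate $j$, and consider one trajectory of any policy. The law of the observations and actions does not depend on $\theta$, so we condition on them. Let $n_j$ count the times $t<L$ with $o_t=j$.

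In the masked family, each suffix $\{l+1,\dots,L\}$ with $l\ge0$ is a disjoint union of at most $m$ dyadic intervals other than $I_0$. Fix these decompositions. They give $\Sigma_t/H=\sum_{I\ni t}\mu_I(\theta)$ for $t\le L$, with
$$\mu_{I_0}=0,\qquad\|\mu(\theta)-\mu(\theta')\|_2\le2\Delta n_j\sqrt m/H.$$
Reveal all the variables $U_I+\mu_I$ to the learner. They determine every signal, and they determine $Y$.

The function $\sqrt p$ is absolutely continuous on $\mathbb R$, and $\int((\sqrt p)')^2=4\pi^2m^2$. A shift by $z$ therefore has $\mathsf h^2\le4\pi^2m^2z^2$. The revealed variables contribute at most $16\pi^2m^3\Delta^2n_j^2/H^2$ in total.

Given these variables, the two means of $S$ lie in $[-\frac12,\frac12]$ and differ by at most $2\Delta n_j/H$. Thus $S$ contributes at most $2\Delta^2n_j^2/H^2$. In the other two cases of the lemma, this is the only contribution.

In every case, the conditional value of $\mathsf h^2$ is at most $160\kappa\Delta^2n_j^2/H^2$. Moreover, $\mathbb En_j^2\le2L/M$ because $M\ge L$. The resulting bound is uniform over policies. For $K$ adaptive trajectories, (6) therefore gives
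$$\mathsf h^2\le320\kappa KL\Delta^2/(MH^2)\le1/4.$$
The total variation is at most $1/2$, so the average testing error is at least $1/4$. Averaging over the other coordinates proves the lemma. ∎

**Proof of Theorem 4.2.** Choose
$$M=\big\lceil36\nu\sqrt{\kappa KL}/H\big\rceil,\qquad\Delta=\nu/\sqrt M.$$
Then (6) holds. Since $K\ge\nu^2H$ and $\nu\ge H$, we have $M\ge16\nu^2L^2/H^2\ge L$. In particular, $\Delta\le H/(4L)$. Also,
$$\Delta^2\ge\frac{\nu H}{37\sqrt{\kappa KL}}.$$

The law of the histories does not depend on $\theta$, so $\mathcal L_A$ is a squared distance in a fixed Hilbert space. In that space $A^\pi=\sum_j\theta_jf_j$, where
$$f_j(h_t,a)=\lambda_ta\,\mathbf 1\{t<L,\ o_t=j\}.$$
These functions are orthogonal, and $\|f_j\|^2=M^{-1}\sum_{t<L}\gamma^{2L-t}\ge L/(4M)$.

Project $\hat A$ onto their span, and use the signs of its coefficients as guesses. Each wrong sign costs at least $\Delta^2\|f_j\|^2$. By Lemma A.1,
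$$\mathbb E\mathcal L_A\ge\frac{L\Delta^2}{16}\ge\frac{\nu H\sqrt L}{592\sqrt{\kappa K}}.$$
The masked, plain and one-step families give (a), (b) and the first bound in (c), respectively.

In the one-step family, $Q^\pi=\sum_j\theta_j\phi_j$. The coordinates $\phi_j$ are orthogonal and have squared norm at least $H/(4M)$. The same argument gives $\mathbb E\mathcal L_Q\ge H\Delta^2/16$, which is the second bound in (c). ∎

**Proof of Proposition 4.4.** Use the masked family with $M=D$, and choose $\Delta$ to give equality in (6). Since $K\ge D^2H$ and $L>H/6$, we have $\Delta^2\le1/(200D)$. Thus $\|\theta\|\le1$ and $L\Delta\le H/4$.

Policies in $\Pi_\phi$ depend only on $(t,o_t)$. For them, (5) holds with an extra term that depends only on the policy and on $t$. Hence Assumption 2.3 holds with $\zeta=0$.

For any output policy,
$$J^\star-J(\hat\pi)=2\gamma^L\Delta\sum_{t<L}\mathbb P^{\hat\pi}(a_t\ne\operatorname{sign}\theta_{o_t}).$$
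Guess $\theta_j>0$ with probability $L^{-1}\sum_{t<L}\mathbb P^{\hat\pi}(a_t=1\mid o_t=j)$. This probability can be computed from $\hat\pi$ without knowing $\theta$. By Lemma A.1, the expected gap is at least $L\Delta/4$, which has the claimed order. ∎

### A.3 Proof of Theorem 4.3

**Inputs.** Let $N=\lceil C_0D\ell\rceil$, where $C_0$ is a large universal constant. Set
$$\beta=\frac{\varepsilon}{20\sqrt N},\qquad T=\Big\lceil H\log\frac{160H^2N}{\varepsilon}\Big\rceil,\qquad\zeta_0=\frac{\varepsilon}{960THN},$$
$$W=2H^2+3T\nu,\qquad\rho=\beta/W,\qquad\sigma=3H^{5/2}.$$
Let $\Theta$ be a $\zeta_0$-net within the ball of radius $\nu$, of size at most $(1+2\nu/\zeta_0)^D$. Finally, let
$$n=\big\lceil32\sigma^2\beta^{-2}\log\big(5^N(|\Theta|+3)/\delta\big)\big\rceil.$$
Then $T=O(H\ell)$ and $\log|\Theta|=O(D\ell)$. Hence $Nn$ satisfies the stated bound, and $\zeta\le\zeta_0$ if $c$ is small enough. We also use the slack
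$$s:=12TH\zeta_0+2H^2\gamma^T\le\frac{\beta}{2\sqrt N}.$$

Average Assumption 2.3 over $i$ given $h$, and round each $\theta^\pi$ to $\Theta$. For all $\pi\in\Pi_\phi$, this gives
$$\big|Q^\pi(h,a)-Q^\pi(h,a')-\langle\theta^\pi,\phi(h,a)-\phi(h,a')\rangle\big|\le4\zeta_0.\tag{7}$$

**Step 1: a near-optimal policy in $\Pi_\phi$.** Define $\pi^\circ$ backward in time, using the parameter $0$ from time $T$ on. At time $t<T$, use $\theta^{\pi'}$, where $\pi'\in\Pi_\phi$ is any policy that agrees with the rules already chosen after $t$.

The Q-functions of $\pi'$ and $\pi^\circ$ agree at time $t$. By (7),
$$0\le\max_aA^{\pi^\circ}(h_t,a)\le4\zeta_0\qquad(t<T).\tag{8}$$
At later times this maximum is at most $2H$. Taking expectations in Lemma B.2 gives $J(\pi^\circ)\ge J^\star-s$. Write $\theta^\circ=\theta^{\pi^\circ}\in\Theta$, $Q^\circ=Q^{\pi^\circ}$ and $J^\circ=J(\pi^\circ)$.

**Step 2: three identities.** Call a function of the trajectory a *residual* if it is within $s$ of a function that is centered and $\sigma$-sub-Gaussian under every policy. We claim that there are vectors $w$ and $(w_\theta)_{\theta\in\Theta}$, of norm at most $W$, such that the following are residuals:
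$$G_0+\langle\theta^\circ,X(\theta^\circ)\rangle-J^\circ,\tag{9}$$
$$G_0-\langle w,x\rangle,\tag{10}$$
$$\langle\theta^\circ,X(\theta)\rangle-\langle w_\theta,x\rangle.\tag{11}$$

For (9), note that
$$\langle\theta^\circ,X(\theta^\circ)\rangle=\sum_t\gamma^t\max_a\langle\theta^\circ,\phi(h_t,a)-\phi(h_t,a_t)\rangle.$$
By (7) and (8), this is within $8H\zeta_0+2H^2\gamma^T$ of $-\sum_t\gamma^tA^{\pi^\circ}(h_t,a_t)$. Lemma B.2 gives the claim.

For (10), apply (7) and Lemma B.2 to $\pi_0$, the greedy policy with parameter $0$. Take $w=(J(\pi_0),-\theta^{\pi_0})$.

For (11), define the auxiliary reward
$$f(h_t)=\mathbf 1\{t<T\}\big(Q^\circ(h_t,\pi_\theta)-Q^\circ(h_t,\pi_0)\big),\qquad|f|\le2H.$$
For $l<T$, let $\mu_l$ follow $\pi_0$ before time $l$, $\pi_\theta$ at time $l$, and $\pi^\circ$ afterwards. Let $\mu_l'$ be the same policy with $\pi_0$ at time $l$. Both belong to $\Pi_\phi$, and
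$$(Q^{\mu_l}-Q^{\mu_l'})(h_t,a)=\mathbf 1\{t<l\}\,\gamma^{l-t}\,\mathbb E^{\pi_0}[f(h_l)\mid h_t,a].$$
The Q-function of $\pi_0$ for the reward $f$ is therefore
$$f(h)+\sum_{l<T}(Q^{\mu_l}-Q^{\mu_l'})(h,a).$$
Put $\omega=\sum_{l<T}(\theta^{\mu_l}-\theta^{\mu_l'})$. By (7), the corresponding advantage is within $8T\zeta_0$ of $\langle\omega,\phi(h,a)-\phi(h,\pi_0)\rangle$. By Lemma B.2,
$$\sum_t\gamma^tf(h_t)+\langle\omega,X(0)\rangle-J_f(\pi_0)$$
is within $8TH\zeta_0$ of a centered $2H^{5/2}$-sub-Gaussian variable.

By (7) again, $\sum_t\gamma^tf(h_t)$ is within $4H\zeta_0+2H^2\gamma^T$ of $\langle\theta^\circ,X(\theta)-X(0)\rangle$. This proves the claim for (11) with $w_\theta=(J_f(\pi_0),\theta^\circ-\omega)$, whose norm is at most $W$.

**Step 3: concentration.** Consider the $|\Theta|+2$ residuals above, together with $G_0$ minus the value of the policy being run. For each, form the vector of its $N$ batch averages, with zeros after the algorithm stops.

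The centered part of each entry is $\sigma/\sqrt n$-sub-Gaussian given the earlier rounds. So its vector has a $\sigma/\sqrt n$-sub-Gaussian inner product with any fixed unit vector. Take a $\frac12$-net of the unit sphere of size at most $5^N$. By the choice of $n$, with probability at least $1-\delta$, all these inner products over the net are at most $\beta/4$.

The centered vectors then have norm at most $\beta/2$, and the slack adds at most $s\sqrt N\le\beta/2$. From now on, we work on this event, where all the vectors have norm at most $\beta$.

Suppose that $\bar x_k$ is covered with coefficients $\alpha$. If $\|w'\|\le W$ and $\sum_{j\le k}(p_j-\langle w',\bar x_j\rangle)^2\le\beta^2$, then Cauchy–Schwarz gives
$$\Big|p_k-\sum_{j<k}\alpha_jp_j\Big|\le\sqrt2\beta+W\rho\le3\beta.\tag{12}$$

**Step 4: optimism.** By (9), the pair $(\theta^\circ,J^\circ)$ always satisfies (2).

In a covered round $k$, use (11) to apply (12) with $p_j=\langle\theta^\circ,\bar X_j(\theta_k)\rangle$. Batch $k$ follows the deterministic policy $\pi_{\theta_k}$, so $\bar X_k(\theta_k)=0$. Hence $|\langle\theta^\circ,y_k\rangle|\le3\beta$, and (3) holds as well.

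Thus step 1 is always feasible, and $v_k\ge J^\circ$. If the algorithm stops in round $k$, then
$$J(\pi_{\theta_k})\ge\bar G_k-\beta\ge J^\star-s-\varepsilon/2-\beta\ge J^\star-\varepsilon.$$

**Step 5: termination.** Consider a round $k$ in which $\bar x_k$ is covered and the algorithm does not stop. Three bounds hold:

- Constraint (2) gives $\big|\langle\theta_k,y_k\rangle-\sum_j\alpha_j(v_k-\bar G_j)\big|\le\beta$.
- The first coordinate of $\bar x_k$ gives $|v_k|\,\big|1-\sum_j\alpha_j\big|\le H\rho\le\beta$.
- Equations (10) and (12) give $\big|\bar G_k-\sum_j\alpha_j\bar G_j\big|\le3\beta$.

Together they yield
$$\langle\theta_k,y_k\rangle\ge v_k-\bar G_k-5\beta>\varepsilon/4.$$
If $y_k$ were covered in the sequence $(y_j)$, then (3) would give
$$\langle\theta_k,y_k\rangle\le3\beta\sqrt N+\nu\rho\le\varepsilon/5,$$
a contradiction. So in each round that does not stop, either $\bar x_k$ or $y_k$ is uncovered in its sequence.

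Both sequences have norms at most $3H\sqrt N$. If none of the $N$ rounds stops, Lemma B.3 gives
$$2^N\le(1+9H^2N^2/\rho^2)^{2D+1}.$$
This implies $N\le C_1D(\ell+\log N)$ for a universal constant $C_1$ that does not depend on $C_0$. The inequality fails when $C_0$ is large enough. ∎

## B Auxiliary Results

**Lemma B.1 (Averaged linear iteration).** *Let $(\mathsf M_k,\xi_k)$ be i.i.d. pairs of a bounded linear operator and a vector, and put $q(e)=\mathbb E\langle e,\mathsf Me\rangle$. Suppose that*
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\sigma^2,\qquad\mathbb E\|\mathsf Me\|^2\le4Hq(e)\quad\text{for all }e.$$
*Let $e^{(k+1)}=e^{(k)}+\eta(\xi_k-\mathsf M_ke^{(k)})$, where $\|e^{(0)}\|\le B$ and $\eta=\min\{1/(8H),B/(\sigma\sqrt K)\}$. The average $\bar e$ of the first $K$ iterates satisfies*
$$\mathbb Eq(\bar e)\le3B\sigma/\sqrt K+8HB^2/K.$$

*Proof.* Expanding the square and using $8H\eta\le1$ gives
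$$\mathbb E\|e^{(k+1)}\|^2\le\mathbb E\|e^{(k)}\|^2-\eta\,\mathbb Eq(e^{(k)})+2\eta^2\sigma^2.$$
The quadratic form $q$ is nonnegative, hence convex. Summing over $k$ gives $\mathbb Eq(\bar e)\le B^2/(\eta K)+2\eta\sigma^2$. Substituting $\eta$ proves the bound. ∎

A variable $Z$ is centered and $\sigma$-sub-Gaussian if $\mathbb Ee^{uZ}\le e^{u^2\sigma^2/2}$ for all real $u$. The next lemma is a pathwise form of the performance difference lemma [24].

**Lemma B.2 (Performance difference).** *Let $f(h,a)$ be a reward with $|f|\le F$. Let $A_f^\pi$ and $J_f(\pi)$ be the advantage and expected return of $\pi$ for this reward. Under every policy,*
$$\sum_t\gamma^t(f-A_f^\pi)(h_t,a_t)-J_f(\pi)$$
*is centered and $FH^{3/2}$-sub-Gaussian. Likewise, $G_0-\sum_t\gamma^tA^\pi(h_t,a_t)-J(\pi)$ is centered and $3H^{3/2}$-sub-Gaussian.*

*Proof.* Let $V$ be the value function of $\pi$ for $f$. By the Bellman equation on histories, the first variable equals
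$$\sum_t\gamma^t\big(V(h_t)-\mathbb E[V(h_t)\mid h_{t-1},a_{t-1}]\big),$$
where the expectation is unconditional at $t=0$. Since $|V|\le FH$, Hoeffding's lemma gives the variance proxy $F^2H^2\sum_t\gamma^{2t}\le F^2H^3$.

For the second claim, take $f(h,a)=\mathbb E[r_t\mid h_t=h,a_t=a]$. The difference $G_0-\sum_t\gamma^tf(h_t,a_t)$ is centered and bounded by $2H$. Sub-Gaussian parameters add, by Hölder's inequality. ∎

The last lemma is the usual determinant argument [25].

**Lemma B.3 (Uncovered vectors).** *If $z_1,\dots,z_N\in\mathbb R^d$ have norm at most $B$, and $p$ of them are uncovered, then $2^p\le(1+NB^2/\rho^2)^d$.*

*Proof.* Put $\Lambda_k=\rho^2I+\sum_{j<k}z_jz_j^\top$, $u=\Lambda_k^{-1}z_k$ and $\alpha_j=\langle z_j,u\rangle$. Then
$$z_k-\sum_{j<k}\alpha_jz_j=\rho^2u,\qquad\|\alpha\|^2+\rho^2\|u\|^2=z_k^\top\Lambda_k^{-1}z_k.$$
If the last quantity is at most 1, then $z_k$ is covered. Otherwise, $\det\Lambda_{k+1}>2\det\Lambda_k$. The determinant never decreases, starts at $\rho^{2d}$, and is at most $(\rho^2+NB^2)^d$. ∎
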